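\documentclass[11pt,oneside]{article}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{indentfirst}

\def\X{\mathcal{X}}
\def\cE{\mathcal{E}}
\def\F{\mathcal{F}}
\def\Var{{\rm Var}}
\def\err{{\rm err}}
\def\sgn{{\rm sgn}}
\def\Re{{\rm Re}\,}
\def\bpi{\boldsymbol{\pi}}

\begin{document}
\allowdisplaybreaks
\centerline{\Large\bf MCMC Coverage and Median Bias at Every Run Length}

\medskip\centerline{(Claude. Autonomous unpublished manuscript)}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm estimates an expectation $\pi(h)$ by an average $e_n$ of $h$ along a simulated chain (see e.g.\ \citealp{handbook}). The estimate needs an error bar, and error bars are usually justified by a Central Limit Theorem (CLT). For reversible ergodic chains with finite asymptotic variance, the CLT is due to \cite{KV}, and \cite{Atchade} turned it into an asymptotically exact interval computed from the output alone. However, the CLT fails for some standard samplers \citep{Roberts99,BMR}. Even when it holds, it gives no information about any finite run.

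The known alternatives need other inputs. Subsampling \citep{PR} needs the error to have a limiting distribution. Non-asymptotic bounds need drift conditions, spectral gaps or mixing times \citep{LMN,GP}. The range of several independent estimates is a confidence interval which needs none of these \citep{Hartigan,HulC}. It does need control of the {\it median bias}, i.e.\ of the probability that an estimate falls on a given side of the truth, and we know of no general bound on this quantity for MCMC.

The papers \cite{Rosenthal17} and \cite{Jiang} set out to find MCMC confidence intervals which do not depend on a CLT. They applied Chebyshev's inequality under a known bound on $n\,\Var(e_n)$, and asked when the bias can be ignored. For an irreducible aperiodic chain, though, such a variance bound already implies a CLT (\citealp{Chen}; \citealp[Theorem~2.1]{BRZ}). So two questions remain. Can the output give a valid interval when the CLT really fails? And how often, at finite run lengths, can such an interval mislead us?

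This paper answers both questions for reversible chains. The main result is that, for a randomly weighted average, {\it the median bias at each run length is bounded by a universal function of the rate at which the error is shrinking at that run length}. It requires no irreducibility, mixing rate, finite variance or limit theorem.

In Section~2, we give the resulting intervals. If the error is locally shrinking like $n^{-r}$, then the range of six runs has coverage at least $2r-0.05$, and more runs achieve any desired level whenever $r>0$ (Theorem~1). The shortfall from 95\% coverage, integrated over {\it all} run lengths on a logarithmic scale, is at most $\log(3\tau)$, where $\tau$ is a version of the integrated autocorrelation time (Theorem~2). Theorem~3 treats slower polynomial rates. In Section~3, we prove the median bias bound, using an exact monotonicity formula. In Section~4, we show that the ordinary batch means interval from a single run can be inaccurate during only $O(\log(3\tau))$ doublings of the run length, uniformly over reversible chains with spectrum bounded away from $-1$. Section~5 considers other starting distributions. In Section~6, we show by examples that our bounds on the exceptional run lengths are essentially optimal, and that they fail without reversibility. Section~7 is a summary.

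Measuring exceptional sample sizes on a logarithmic scale is classical for i.i.d.\ sums \citep{FKK,BD}. To our knowledge, the monotonicity formula, the median bias bound and the uniform coverage bounds are new.

\section{Range Confidence Intervals}

Let $\{X_n\}$ be a Markov chain on $\X$ whose kernel $P$ is reversible with respect to $\pi(\cdot)$. Unless stated otherwise, $X_0\sim\pi(\cdot)$. Let $h:\X\to\mathbb R$ be $\pi$-integrable, and put $f=h-\pi(h)$ and $e_n=\frac1n\sum_{k<n}h(X_k)$. We assume throughout that the geometric mean of $f^2$ is positive:
$$g\ :=\ \exp\big(\pi(\log f^2)\big)\ >\ 0 .$$
This can always be arranged. Adding independent Uniform$[-a,a]$ noise to each value of $h$ preserves reversibility and $\pi(h)$, and gives $g\ge(a/e)^2$. Our bounds involve only $\log g$.

For real $n>0$, let $L$ be geometric on $\{1,2,\dots\}$ with mean $n+1$, and let $T_0,T_1,\dots$ be exponential with mean $n/(n+1)$, all independent of each other and of the chain. Then $T=\sum_{k<L}T_k$ is exponential with mean $n$. Our estimator is
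$$\tilde e_n\ :=\ \frac1T\sum_{k<L}T_k\,h(X_k),$$
the time average of the continuous-time version of the chain up to an exponential time. Write $S=T\,(\tilde e_n-\pi(h))$, and define
$$p_n:=P\big(\tilde e_n>\pi(h)\big),\qquad
\err(n):=\exp\big(E\log|\tilde e_n-\pi(h)|\big),\qquad
r(n):=-\frac{d\log\err(n)}{d\log n}.$$
Thus $\err(n)$ is the typical error, and $r(n)$ is its {\it local rate} of decrease. Lemma~1 below shows that these are smooth functions of $n$, that $\tilde e_n\ne\pi(h)$ a.s., and that
\begin{equation}\label{twosided}
\frac{gn}{1+2n}\ \le\ n\,\err(n)^2\ \le\ \frac{E(S^2)}{2n}.
\end{equation}
Theorem~4 below shows that for every $n>0$,
\begin{equation}\label{main}
\Psi\big(|2p_n-1|\big)\ \le\ 1-2r(n),\qquad\text{where}\quad
\Psi(\kappa):=\int_0^{\bpi/2}\frac{1-\sqrt{1-\kappa^2\sin^2\omega}}{\sin^2\omega}\,d\omega .
\end{equation}
(We print $\bpi=3.14\ldots$ in bold.) The function $\Psi$ increases strictly and continuously from $\Psi(0)=0$ to $\Psi(1)=1$. Expanding the square root gives $\Psi(\kappa)\ge Q(\kappa^2)$, where
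$$Q(x):=\bpi\Big(\frac x4+\frac{x^2}{32}+\frac{3x^3}{256}+\frac{25x^4}{4096}+\frac{245x^5}{65536}\Big).$$

Let $I_{n,M}$ be the interval from the smallest to the largest of $M$ independent copies of $\tilde e_n$. Its width is at most twice the largest of the $M$ errors. For $0<r\le1/2$ and $0<\alpha<1$, put $\kappa_r=\Psi^{-1}(1-2r)<1$, and let $M(r,\alpha)$ be the least $M$ such that
$$\Big(\frac{1+\kappa_r}2\Big)^M+\Big(\frac{1-\kappa_r}2\Big)^M\ \le\ \alpha .$$

\medskip\noindent\textbf{Theorem~1:}
For every reversible chain and every $n>0$:

(a) $P[\pi(h)\in I_{n,6}]\ \ge\ 2r(n)-0.05$.

(b) If $r(n)\ge r>0$ and $M\ge M(r,\alpha)$, then $P[\pi(h)\in I_{n,M}]\ \ge\ 1-\alpha$.

\begin{proof}
The interval misses $\pi(h)$ with probability $p_n^M+(1-p_n)^M$, which is increasing in $|2p_n-1|$. If $r(n)\ge r$, then $|2p_n-1|\le\kappa_r$ by \eqref{main}. This proves (b).

For $M=6$ and $x=(2p_n-1)^2$, the probability of a miss is $m(x)=(1+15x+15x^2+x^3)/32$. On $[0,1]$ we have $Q''<0.89<30/32\le m''$, so $0.05+Q-m$ is concave. It is positive at $0$, and also at $1$ because $Q(1)>0.951$. Hence $m(x)\le0.05+Q(x)\le1.05-2r(n)$.
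\end{proof}

For example, the bound $\Psi(\kappa)\ge\bpi\kappa^2/4$ shows that the following numbers of runs give 95\% coverage, whatever the chain and the run length.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
local rate at least & $1/2$ & $2/5$ & $1/3$ & $1/4$\\
\hline
number of runs & 6 & 11 & 16 & 29\\
\hline
\end{tabular}
\end{center}
Only the exponent matters here. No bound on the size of the error is needed.

\medskip\noindent\textbf{Remark.}
The derivative can be replaced by a comparison of two run lengths. If $\err(n)\le(m/n)^r\,\err(m)$ for some $m<n$, then $r(n')\ge r$ for some $n'\in[m,n]$. The law of $L$ at $n'$ is at most $n/m$ times its law at $n$, and the law of $\tilde e_n$ given $L$ does not depend on $n$. Hence $\min(p_n,1-p_n)\ge(m/n)(1-\kappa_r)/2$.

\medskip
A user will rarely know $r(n)$. However, \eqref{main} also says that $r(n)\le1/2$ always, so a period of slow progress can never be made up later. This limits how long such periods can last. Call $\int_G dn/n$ the {\it logarithmic measure} of a set $G$ of run lengths. By \eqref{twosided},
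\begin{equation}\label{budget}
\int_1^N\big(1-2r(n)\big)\frac{dn}n\ =\ \log\frac{N\,\err(N)^2}{\err(1)^2}\ \le\ \log\frac{3N\,\err(N)^2}{g},
\end{equation}
and the integrand is non-negative.

\bigskip\noindent\textbf{Theorem~2:}
Suppose $n\,\Var(e_n)\le B^2$ for all $n\in\mathbb N$, and let $\tau:=B^2/g\ge1$.

(a) The range of six runs satisfies
$$\int_1^\infty\Big(0.95-P[\pi(h)\in I_{n,6}]\Big)^+\,\frac{dn}n\ \le\ \log(3\tau).$$

(b) If $0<r<1/2$ and $M\ge M(r,\alpha)$, then $P[\pi(h)\in I_{n,M}]\ge1-\alpha$ for all $n\ge1$ outside a set of logarithmic measure at most $\log(3\tau)/(1-2r)$.

\begin{proof}
Since $\pi(f^2)\le B^2$,
$$E(S^2\mid L=k)=\Big(\frac n{n+1}\Big)^2\big(k^2\,\Var(e_k)+k\,\pi(f^2)\big)\le\Big(\frac n{n+1}\Big)^2\,2kB^2 .$$
So $E(S^2)\le2nB^2$, and \eqref{twosided} gives $n\,\err(n)^2\le B^2$. Then \eqref{budget} gives
\begin{equation}\label{total}
\int_1^\infty\big(1-2r(n)\big)\frac{dn}n\ \le\ \log(3\tau).
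\end{equation}
Part (a) now follows from Theorem~1(a). By Theorem~1(b), every exceptional $n$ in part (b) has $1-2r(n)>1-2r$, so (b) follows from Markov's inequality.
\end{proof}

Unlike the Chebyshev intervals, these intervals do not use the value of $B$. If $\pi(f^2)$ and the asymptotic variance $\sigma^2$ are finite, the spectral theorem allows $B^2=\sigma^2+\pi(f^2)$, or $B^2=\sigma^2$ when $P$ has non-negative spectrum. In the latter case, if $h$ is normally distributed under $\pi$, then $\tau$ is about $3.6$ times the integrated autocorrelation time.

The next result allows the asymptotic variance to be infinite. It uses a first absolute moment, as in Theorem~3 of \cite{Jiang}, but the interval does not depend on the constant.

\bigskip\noindent\textbf{Theorem~3:}
Suppose $\pi(f^2)<\infty$ and $E|e_n-\pi(h)|\le Cn^{-\gamma}$ for all $n\in\mathbb N$, where $0<\gamma\le1/2$. Let $0<r<\gamma$ and $M\ge M(r,\alpha)$. Then for every $N>1$, the set of $n\in[1,N]$ with $P[\pi(h)\in I_{n,M}]<1-\alpha$ has logarithmic measure at most
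$$\frac{(1-2\gamma)\log N+\log(12C_1^2/g)}{1-2r},\qquad\text{where } C_1=C+\pi(f^2)^{1/2}.$$

\begin{proof}
Given $L$, the weights $T_k/T$ are uniform on the simplex, so $E[(\tilde e_n-e_L)^2\mid L]\le\pi(f^2)/L$. Also $L$ is stochastically larger than an exponential variable with mean $n$. By Jensen's inequality,
$$\err(n)\le E|\tilde e_n-\pi(h)|\le C_1E(L^{-\gamma})\le C_1\Gamma(1-\gamma)n^{-\gamma}\le2C_1n^{-\gamma}.$$
Insert this in \eqref{budget}, and argue as for Theorem~2(b).
\end{proof}

So, by taking $r$ small, a fixed number of runs gives a valid interval for a proportion of run lengths arbitrarily close to $2\gamma$, on the logarithmic scale. Example~2 shows that $2\gamma$ is best possible.

\medskip\noindent\textbf{Remark.}
Suppose $h$ is bounded and the chain is polynomially ergodic of order $m\in(0,1)$, with $\|P^k(x,\cdot)-\pi(\cdot)\|_{TV}\le V(x)k^{-m}$ and $\pi(V)<\infty$. The average of $f$ over a block of $q$ steps has variance $O(q^{-m})$, and its conditional mean given the past is $O(q^{-m})$ in $L^1$. Subtracting these conditional means leaves martingale differences, so
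$$E|e_n-\pi(h)|=O\big(q^{-m}+q^{-m/2}\sqrt{q/n}+q/n\big).$$
Taking $q=\lceil n^{1/(1+m)}\rceil$ shows that Theorem~3 applies with $\gamma=m/(1+m)$. This includes the orders $m\le1/2$, which the bias theorem of \cite{Jiang} excludes.

\section{The Size of the Median Bias}

We now prove \eqref{twosided} and \eqref{main}. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to complex $L^2(\pi)$, and let
$$\cE(w):=\langle w,(I-P)w\rangle=\tfrac12E|w(X_1)-w(X_0)|^2 .$$
Fix $n>0$ and put $A=I+n(I-P)$. By reversibility, $A$ is self-adjoint with $I\le A\le(1+2n)I$, and $A1=1$. We also use the equivalent inner product $\langle w,w'\rangle_A=\langle w,Aw'\rangle$, for which $\|w\|_A^2=\|w\|^2+n\cE(w)$.

For real $\theta$, define a contraction on $L^2(\pi)$ by $G_\theta w(x)=E_x[e^{i\theta S}w(X_{L-1})]$. Conditioning on the first step gives
\begin{equation}\label{resolvent}
(A-i\theta nf)\,G_\theta w\ =\ w ,
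\end{equation}
and this holds at every $x$ if $w$ is bounded. The operator $Kw=nA^{-1}(fw)$, with dense domain $\{w\in L^2(\pi):fw\in L^2(\pi)\}$, is symmetric for $\langle\cdot,\cdot\rangle_A$. By \eqref{resolvent}, $(I-i\theta K)G_\theta A=I$ for $\theta\neq0$. So $I\pm iK$ are onto, $K$ is self-adjoint, and $(I-i\theta K)^{-1}=G_\theta A$.

Write $\varphi_\theta(x)=E_x(e^{i\theta S})=u_\theta(x)+iv_\theta(x)$. Since $\varphi_{-\theta}=\overline{\varphi_\theta}$, we have
\begin{equation}\label{uv}
u_\theta=(I+\theta^2K^2)^{-1}1,\qquad v_\theta=\theta K(I+\theta^2K^2)^{-1}1 .
\end{equation}
We often drop the subscript $\theta$. The real and imaginary parts of \eqref{resolvent} give
\begin{equation}\label{parts}
Au+\theta nfv=1,\qquad Av=\theta nfu,\qquad\text{and hence}\qquad u\,Au+v\,Av=u .
\end{equation}
In particular, $\pi(u)=\|u\|_A^2+\|v\|_A^2$.

Let $Z=Z_n$ be a random variable whose law is the spectral measure of $K$ at the unit vector $1$. Then
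$$E(e^{i\theta S})=\langle\varphi_\theta,1\rangle_A=E\big[(1-i\theta Z)^{-1}\big].$$
So $S$ is distributed as $Z$ times an independent standard exponential variable.

Mixtures of exponentials are familiar for reversible chains; see \cite{Keilson} for passage times and \cite{Rogers} for fluid models. The operator $A^{-1}$ is the normalised resolvent used by \cite{KV}. Characteristic functions at geometric times also appear in \cite{BRZ}.

We will repeatedly use the elementary formula
\begin{equation}\label{log}
\log|z|\ =\ \int_0^\infty\Big(\frac1{1+\theta^2}-\frac1{1+\theta^2z^2}\Big)\frac{d\theta}\theta .
\end{equation}
Its integrand has the sign of $\log|z|$, so we may take expectations inside the integral whenever $E\log^+|z|<\infty$.

\bigskip\noindent\textbf{Lemma~1:}
The variable $\log|Z|$ is integrable, and
$$n\,\err(n)=\exp(E\log|Z|),\qquad 2p_n-1=E(\sgn\,Z).$$
Moreover, $\tilde e_n\ne\pi(h)$ a.s., the bounds \eqref{twosided} hold, and $\err(n)$ and $p_n$ are smooth in $n$.

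\begin{proof}
Let $\tilde f=nf/\sqrt{1+2n}$. Since $\|v\|_A^2\ge\|Av\|^2/(1+2n)$, \eqref{parts} gives $\pi(u)\ge\pi\big((1+\theta^2\tilde f^2)u^2\big)$. By Cauchy--Schwarz,
$$E\big[(1+\theta^2Z^2)^{-1}\big]=\pi(u)\le\pi\big((1+\theta^2\tilde f^2)^{-1}\big).$$
Also $E|Z|=E|S|\le n\,\pi(|f|)<\infty$. So \eqref{log} gives $E\log|Z|\ge\pi(\log|\tilde f|)>-\infty$. In particular $Z$ and $S$ are a.s.\ non-zero, and their signs have the same law.

We have $S=n(T/n)(\tilde e_n-\pi(h))$, where $T/n$ is standard exponential. Comparing the two resulting expressions for $E\log|S|$ gives $E\log|Z|=\log(n\,\err(n))$. The lower bound in \eqref{twosided} follows. The upper bound follows from Jensen's inequality and $E(S^2)=2E(Z^2)$.

Finally, conditioning on $L$ writes $\log\err(n)$ and $p_n$ as power series in $n/(n+1)$, which converge absolutely for every $n>0$.
\end{proof}

The next lemma is the monotonicity formula. Define
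$$D(n)\ :=\ \int_0^\infty\Big(n\cE(u_\theta)+\|v_\theta\|^2\Big)\frac{d\theta}\theta .$$
The first term measures how the law of $|S|$ varies with the starting point. The second measures the asymmetry of the law of $S$.

\bigskip\noindent\textbf{Lemma~2:}
For fixed $s>0$ and $\theta=s/\sqrt n$,
\begin{equation}\label{mono}
n\,\frac d{dn}\,E\cos\big(sS/\sqrt n\big)\ =\ -\,n\cE(u_\theta)-\|v_\theta\|^2 .
\end{equation}
Consequently, $2D(n)=1-2r(n)$ for almost every $n$.

\begin{proof}
Let $H_n=n^{-1/2}I+n^{1/2}(I-P)$ and $R_n=(H_n-isf)^{-1}=\sqrt n\,G_\theta$, so that $\varphi=n^{-1/2}R_n1$. Only the bounded operator $H_n$ depends on $n$. So the resolvent identity shows that $R_n$ is continuously differentiable in operator norm, with $R_n'=-R_nH_n'R_n$. Here $nH_n'=\frac12n^{-1/2}(A-2I)$.

By reversibility, $R_n$ is symmetric for the {\it bilinear} pairing $\pi(ww')$. Therefore
$$n\,\frac d{dn}\,\pi(\varphi)=-\tfrac12\pi(\varphi)-\tfrac12\pi\big(\varphi\,(A-2I)\varphi\big).$$
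The real part of the right side is
$$-\tfrac12\big(\|u\|_A^2+\|v\|_A^2\big)-\tfrac12\big(\|u\|_A^2-2\|u\|^2-\|v\|_A^2+2\|v\|^2\big)=-n\cE(u)-\|v\|^2,$$
which proves \eqref{mono}.

Now $E\cos(sS/\sqrt n)=E[(1+s^2Z_n^2/n)^{-1}]$. Integrate \eqref{mono} against $dn/n$ and then $ds/s$. By Tonelli's theorem, \eqref{log} and Lemma~1,
$$\int_{n_1}^{n_2}D(n)\,\frac{dn}n=\log\frac{\sqrt{n_2}\,\err(n_2)}{\sqrt{n_1}\,\err(n_1)},\qquad 0<n_1<n_2 .$$
Differentiating gives the last claim.
\end{proof}

\noindent\textbf{Theorem~4:}
For every reversible chain and every $n>0$, we have $\Psi(|2p_n-1|)\le1-2r(n)$. In particular $\sqrt n\,\err(n)$ is non-decreasing, and
$$\Big|P\big(\tilde e_n>\pi(h)\big)-\tfrac12\Big|\ \le\ \sqrt{\frac{1-2r(n)}{\bpi}} .$$

\begin{proof}
Let $\kappa=|2p_n-1|$. Since $p_n$ and $r(n)$ are continuous, Lemma~2 reduces the problem to showing that $2D(n)\ge\Psi(\kappa)$.

For real $t$, put $y_t=|K|^{it}1$ and $z_t=\sgn(K)|K|^{it}1$. These are well defined because $Z\ne0$ a.s. By Lemma~1,
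$$\|y_t\|_A=\|z_t\|_A=1,\qquad|\langle z_t,y_t\rangle_A|=\kappa .$$
For real $z\ne0$ we have the Mellin transforms
\begin{align*}
\int_0^\infty\theta^{-it}\Big(\frac1{1+\theta^2}-\frac1{1+\theta^2z^2}\Big)\frac{d\theta}\theta&=\frac{\bpi\,(|z|^{it}-1)}{2i\sinh(\bpi t/2)},\\
\int_0^\infty\theta^{-it}\,\frac{\theta z}{1+\theta^2z^2}\,\frac{d\theta}\theta&=\frac{\bpi\,\sgn(z)\,|z|^{it}}{2\cosh(\bpi t/2)} .
\end{align*}
Both integrands are square integrable for the product of $d\theta/\theta$ and the law of $Z$; for the first, this is because $\log|Z|$ is integrable. So we may apply Plancherel's theorem, in the variable $\log\theta$, to the $L^2(\pi)$-valued functions $(I-P)^{1/2}\big((1+\theta^2)^{-1}-u_\theta\big)$ and $v_\theta$. Using \eqref{uv} and $(I-P)1=0$, we obtain
$$D(n)=\int_{-\infty}^\infty\Big(\lambda_0(t)\,n\cE(y_t)+\lambda_1(t)\,\|z_t\|^2\Big)dt,$$
where $\lambda_0(t)=\bpi/(8\sinh^2(\bpi t/2))$ and $\lambda_1(t)=\bpi/(8\cosh^2(\bpi t/2))$.

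The two terms cannot both be small when $y_t$ and $z_t$ are correlated. The following computation is the one behind the two-state discrimination bound of \cite{Helstrom}. Write $n\cE(y_t)=\sin^2\beta_0$ and $\|z_t\|^2=\sin^2\beta_1$, with $\beta_0,\beta_1\in[0,\bpi/2]$. Applying Cauchy--Schwarz to each of the two parts of $\langle\cdot,\cdot\rangle_A$ gives
$$\kappa\le\cos\beta_0\sin\beta_1+\sin\beta_0\cos\beta_1=\sin(\beta_0+\beta_1).$$
Hence
\begin{align*}
2\big(\lambda_0\sin^2\beta_0+\lambda_1\sin^2\beta_1\big)
&\ge\lambda_0+\lambda_1-\big|\lambda_0e^{2i\beta_0}+\lambda_1e^{-2i\beta_1}\big|\\
&\ge\lambda_0+\lambda_1-\sqrt{(\lambda_0+\lambda_1)^2-4\lambda_0\lambda_1\kappa^2}\\
&=\frac{\bpi\cosh(\bpi t)}{2\sinh^2(\bpi t)}\Big(1-\sqrt{1-\kappa^2\tanh^2(\bpi t)}\Big).
\end{align*}
Integrating over $t$ and substituting $\tanh(\bpi t)=\sin\omega$ gives $2D(n)\ge\Psi(\kappa)$. The remaining claims follow from $\Psi(\kappa)\ge\bpi\kappa^2/4\ge0$.
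\end{proof}

\section{Batch Means Confidence Intervals}

The monotonicity formula also controls the usual interval, which has one run, a fixed length and no random weights. Split a run into $M\ge2$ batches of length $b$, and let $Y_1,\dots,Y_M$ be the sums of $f$ over the batches. Let $t_b$ be their Student statistic, with $t_b=\infty$ if they are all equal. Put
$$\Delta_b(x):=\sup_y\big|P_x(t_b\le y)-F_{M-1}(y)\big|,$$
where $F_{M-1}$ is the Student distribution function with $M-1$ degrees of freedom. From the initial state $x$, the batch means interval of nominal level $1-\alpha$ has coverage at least $1-\alpha-2\Delta_b(x)$.

\bigskip\noindent\textbf{Theorem~5:}
For $M\ge2$, $0<\delta\le1$ and $\epsilon>0$, there is a constant $C(M,\delta,\epsilon)$ with the following property. For every reversible chain with spectrum in $[-1+\delta,1]$, and every $h$ as in Theorem~2, the set $\{b:\pi(\Delta_b)>\epsilon\}$ meets at most
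$$C(M,\delta,\epsilon)\,\log(3\tau)$$
of the intervals $[2^j,2^{j+1})$, $j\ge0$.

\medskip
The spectral condition holds with $\delta=1$ for lazy chains, for random-scan Gibbs samplers, and for any reversible chain observed at every second step. No spectral gap at $+1$ is assumed. Our proof is by compactness, so it does not give a numerical value for the constant.

\begin{proof}
To remove the random weights, we must also control sums of $f^2$. Let
$$\ell_\theta(x):=E_x\exp\Big(-\theta^2\sum_{k<L}T_kf(X_k)^2\Big),\qquad
\tilde D(n):=\int_0^\infty n\cE(\ell_\theta)\,\frac{d\theta}\theta .$$
As in \eqref{resolvent},
\begin{equation}\label{ell}
\theta^2f^2\ell\ =\ (1-\ell)/n-(I-P)\ell .
\end{equation}
For $\theta=s/\sqrt n$ this says that $\ell=(I+n(I-P)+s^2f^2)^{-1}1$, so $\frac d{dn}\pi(\ell)=-\cE(\ell)$ at fixed $s$. At $n=0$ we have $\pi(\ell)=\pi((1+s^2f^2)^{-1})$. For all $n$, Cauchy--Schwarz for the quadratic form of $A+s^2f^2$ gives $\pi(\ell)\ge(1+s^2\pi(f^2))^{-1}$. So \eqref{log} gives
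$$\int_0^\infty\tilde D(n)\,\frac{dn}n\le\tfrac12\log\big(\pi(f^2)/g\big)\le\tfrac12\log\tau .$$
Together with Lemma~2 and \eqref{total}, this yields
\begin{equation}\label{both}
\int_1^\infty\big(D(n)+\tilde D(n)\big)\frac{dn}n\ \le\ \log(3\tau).
\end{equation}

We claim that there is $\eta=\eta(M,\delta,\epsilon)>0$ such that $\pi(\Delta_b)\le\epsilon$ whenever $n\ge1/\eta$, $D(n)+\tilde D(n)\le\eta$ and $n/2\le b\le2n$. Given the claim, each exceptional interval with $2^j\ge1/\eta$ contributes at least $\eta\log2$ to \eqref{both}. Since $\log(3\tau)\ge1$, the theorem follows.

Suppose the claim is false. Then there is a sequence of chains, functions and pairs $(n,b)$ with $\pi(\Delta_b)>\epsilon$, along which
$$n\to\infty,\qquad D+\tilde D\to0,\qquad b/n\to c\in[1/2,2].$$
All limits below are along this sequence, and constants $C$ depend only on $M$ and $\delta$.

\medskip\noindent{\it Step 1: a local scale.}
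By \eqref{uv}, in $L^2(\pi)$ we have $\theta\,\partial_\theta u=-2u+2\,\Re G_\theta Au$. That is,
$$\theta\,\partial_\theta u=-2u(1-u)+2\zeta_\theta,\qquad
\zeta_\theta:=\Re G_\theta(A-I)u+\Re\big(G_\theta u-u\varphi\big).$$
Since $\|G_\theta w\|\le\|A^{-1}w\|_A$, the first term of $\zeta_\theta$ has squared norm at most $n\cE(u)$. The second has squared norm at most
$$E\big(u(X_{L-1})-u(X_0)\big)^2=2\langle u,(I-A^{-1})u\rangle\le2n\cE(u).$$
Hence $\int\|\zeta_\theta\|^2\,d\theta/\theta\le6D\to0$.

For $\pi$-a.e.\ $x$, the continuous function $\theta\mapsto u_\theta(x)$ satisfies this differential equation in integrated form. It starts at $1$. It tends to $0$ as $\theta\to\infty$, because $S$ has a density under $P_x$ when $f(x)\ne0$. Let $\theta_*$ be the first $\theta>0$ with $u_\theta(X_0)=1/2$. Without $\zeta$, the solution through this point would be $u_{s\theta_*}=1/(1+s^2)$. Since $|u|\le1$, Gronwall's inequality gives
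\begin{equation}\label{logistic}
u_{s\theta_*}(X_0)\ \to\ 1/(1+s^2)\quad\text{in }L^2,\qquad\text{for every }s>0 .
\end{equation}

Call a jointly measurable family of random variables $U_\theta$ {\it negligible} if $\int E(U_\theta^2)\,d\theta/\theta\to0$. The measure $d\theta/\theta$ is scale invariant, so we may substitute $\theta=s\theta_*$ under the expectation. Thus, along a subsequence, $U_{s\theta_*}\to0$ in $L^2$ for almost every $s$. We use this for finitely many families, and pass to subsequences without comment.

\medskip\noindent{\it Step 2: a maximal inequality.}
For real $w\in L^2(\pi)$, write $\bar w=(I-P)w$. Then for $N\ge1$,
\begin{equation}\label{max}
E\max_{k\le N}\Big[\big(w(X_k)-w(X_0)\big)^2+\bar w(X_k)^2+\Big(\sum_{j<k}\bar w(X_j)\Big)^2\Big]\ \le\ CN\cE(w).
\end{equation}
This is the forward--backward argument of \cite{LZ}. The variables $d_j=w(X_{j+1})-Pw(X_j)$ and $d_j'=w(X_j)-Pw(X_{j+1})$ are martingale differences in forward and reversed time respectively. Each of $d_j$, $d'_j$ and $\bar w(X_j)$ has second moment at most $2\cE(w)$. Moreover,
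\begin{align*}
\sum_{j<k}(d_j-d_j')&=2\big(w(X_k)-w(X_0)\big)+\bar w(X_0)-\bar w(X_k),\\
\sum_{j<k}d_j&=w(X_k)-w(X_0)+\sum_{j<k}\bar w(X_j).
\end{align*}
So \eqref{max} follows from Doob's inequality, after bounding $\max_k\bar w(X_k)^2$ by the sum. For $N=Mb$ and $w=u_\theta$ or $w=\ell_\theta$, the square root of the maximum in \eqref{max} is therefore negligible.

\medskip\noindent{\it Step 3: the weights account for only part of the variance.}
Let $\rho=2-\delta$, so that $A\le(1+n\rho)I$, and fix $\rho<\rho_1<\rho_2<2$. Define
$$\chi:=\big(u(1-\ell)-\rho_2\ell(1-u)\big)^+,\qquad\psi:=\chi^2u\big(u+\rho_2(1-u)\big),\qquad J:=\pi\big(\chi^2u(1-u)\big).$$
Both $\chi$ and $\psi$ are fixed Lipschitz functions of $(u,\ell)\in[-1,1]\times[0,1]$. So $\cE(\chi)+\cE(\psi)\le C(\cE(u)+\cE(\ell))$. Also $u>0$ wherever $\chi>0$, and direct substitution gives
\begin{equation}\label{psi}
\ell\psi\le\chi^2u^2,\qquad(1-\ell)\psi\ge\rho_2\chi^2u(1-u).
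\end{equation}

For bounded real $w$, reversibility gives the standard localisation identity
$$\cE(\chi w)=\langle\chi^2w,(I-P)w\rangle+\tfrac12E\big[w(X_0)w(X_1)(\chi(X_1)-\chi(X_0))^2\big].$$
Adding the cases $w=u$ and $w=v$, and using \eqref{parts}, gives $\|\chi u\|_A^2+\|\chi v\|_A^2\le\pi(\chi^2u)+2n\cE(\chi)$. Hence $\|\chi v\|_A^2\le J+2n\cE(\chi)$. Since $\|P(\chi v)-\chi Pv\|^2\le2\cE(\chi)$, we also have
$$\theta\sqrt n\,\|\chi fu\|=n^{-1/2}\|\chi Av\|\le\sqrt{\rho+1/n}\;\|\chi v\|_A+\sqrt{2n\cE(\chi)} .$$
So for large $n$,
$$\theta^2n\,\pi(f^2\chi^2u^2)\ \le\ \rho_1J+Cn\cE(\chi).$$
On the other hand, integrating \eqref{ell} against $n\psi$ and using \eqref{psi} gives
$$\theta^2n\,\pi(f^2\chi^2u^2)\ \ge\ \rho_2J-n\cE(\psi)-n\cE(\ell).$$
Thus $J\le Cn(\cE(u)+\cE(\ell))$, so $(\chi^2u(1-u))^{1/2}(X_0)$ is negligible. By \eqref{logistic}, for almost every $s$ and $\theta=s\theta_*$,
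\begin{equation}\label{nondeg}
1-\ell_\theta(X_0)\ \le\ \rho_2s^2\,\ell_\theta(X_0)+o_P(1).
\end{equation}

\medskip\noindent{\it Step 4: sums of squares.}
Fix one $s_0>0$ outside the exceptional null sets of Steps~2 and~3, and let $\ell_*=\ell_{s_0\theta_*}(X_0)$. By \eqref{nondeg}, $\ell_*\ge(1+2s_0^2)^{-1}-o_P(1)$. By Step~2, $\ell_{s_0\theta_*}(X_k)=\ell_*+o_P(1)$ uniformly in $k\le Mb$. Also, the values of $(I-P)\ell_{s_0\theta_*}$ along the path, and their partial sums, are uniformly $o_P(1)$. So \eqref{ell} gives, for each batch,
\begin{equation}\label{squares}
\max_{k\le Mb}\theta_*|f(X_k)|=o_P(1),\qquad
\theta_*^2\sum_{k\,\in\,{\rm batch}}f(X_k)^2=q+o_P(1).
\end{equation}
Here $q:=c\,\min\{(1-\ell_*)/(s_0^2\ell_*),\,\rho_2\}$ is a function of $X_0$, with $0\le q\le c\rho_2$.

\medskip\noindent{\it Step 5: characteristic functions.}
Let $\theta=s\theta_*$ and $a_k=|\varphi_\theta(X_k)-(1+s^2)^{-1}|$. By stationarity and the definition of $D$, the families $v_\theta(X_{jb})$ and $(n^{-1}\sum_{k\le Mb}v_\theta(X_k)^2)^{1/2}$ are negligible. Together with Steps~1 and~2, this shows that for almost every $s$,
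\begin{equation}\label{ak}
E(a_{jb})\to0\quad(0\le j\le M),\qquad n^{-1}\sum_{k\le Mb}E(a_k)\to0 .
\end{equation}

Consider the batch starting at time $m=(j-1)b$, and let $\F_m=\sigma(X_0,\dots,X_m)$. Put
$$W_k=\prod_{l<k}\big(1-i\theta f(X_{m+l})\big)^{-1},$$
so that $|W_k|\le1$. Equation \eqref{resolvent} says that $(1-i\theta f)\varphi=P\varphi+(1-\varphi)/n$. Since $\theta$ is a function of $X_0$, it follows that
$$W_k\,\varphi(X_{m+k})+\frac1n\sum_{l<k}W_{l+1}\big(1-\varphi(X_{m+l})\big)$$
is a martingale. So $y_k=E(W_k\mid\F_m)$ satisfies $y_k=1-\frac{s^2}n\sum_{l=1}^ky_l+\varrho_k$, where
$$|\varrho_k|\le(1+s^2)\,E\Big(a_m+a_{m+k}+\frac1n\sum_{l<k}a_{m+l}\ \Big|\ \F_m\Big).$$
Solving this linear recursion gives
$$\big|y_b-(1+s^2/n)^{-b}\big|\le|\varrho_b|+\frac{s^2}n\sum_{k\le b}|\varrho_k| .$$
By \eqref{ak}, $y_b\to e^{-cs^2}$ in $L^1$.

On the other hand, \eqref{squares} and a Taylor expansion give $W_b=\exp(is\theta_*Y_j-s^2q/2)+o_P(1)$. By bounded convergence,
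$$E\big(e^{is\theta_*Y_j}\mid\F_m\big)-e^{-s^2(2c-q)/2}\ \to\ 0\quad\text{in }L^1 .$$
This holds for almost every $s>0$, and by conjugation for almost every real $s$. Conditioning on the batches in turn, for almost every ${\bf s}\in\mathbb R^M$,
\begin{equation}\label{joint}
E\Big(\exp\big(i\theta_*\textstyle\sum_js_jY_j\big)\ \Big|\ X_0\Big)-e^{-|{\bf s}|^2(2c-q)/2}\ \to\ 0\quad\text{in }L^1 .
\end{equation}

The $L^1(e^{-|{\bf s}|^2}d{\bf s})$ distance between characteristic functions metrises weak convergence. So by \eqref{joint}, the conditional law of $\theta_*(Y_1,\dots,Y_M)$ given $X_0$ approaches, in probability, the compact family
$$\big\{N(0,\sigma^2I):\ (2-\rho_2)c\le\sigma^2\le2c\big\}.$$
The Student statistic is scale invariant and continuous almost everywhere. Under each law in this family it has the continuous distribution function $F_{M-1}$. By the continuous mapping theorem and compactness, $\Delta_b(X_0)\to0$ in probability. This contradicts $\pi(\Delta_b)>\epsilon$.
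\end{proof}

\section{Other Starting Distributions}

Our results transfer to chains which are not started in stationarity, as follows.

\bigskip\noindent\textbf{Corollary~1:}
Let each run start from a distribution $\nu$.

(a) If the first $m$ steps of each run are discarded, then the coverage of $I_{n,M}$ is within $M\|\nu P^m-\pi\|_{TV}$ of its stationary value.

(b) In the setting of Theorem~3, suppose $\|\nu P^m-\pi\|_{TV}\to0$, and discard $\lceil n\rceil$ steps. Then for any $\alpha'>\alpha$, the set of $n\in[1,N]$ with coverage below $1-\alpha'$ has logarithmic measure at most $\frac{1-2\gamma}{1-2r}\log N+O(1)$.

(c) If $\nu\le\Lambda\pi$, then Theorem~5 holds for $\nu(\Delta_b)$, without burn-in, with the constant $C(M,\delta,\epsilon/\Lambda)$.

\begin{proof}
For (a), couple each run with a stationary one from time $m$ onwards. For (b), the error in (a) is below $\alpha'-\alpha$ for all large $n$. For (c), note that $\nu(\Delta_b)\le\Lambda\,\pi(\Delta_b)$.
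\end{proof}

For a $\phi$-irreducible aperiodic chain, part (b) applies from $\pi$-a.e.\ initial state.

\section{Examples}

We first show that exceptional run lengths cannot be avoided. By a {\it root-$n$ method} we mean any rule, possibly randomised, for computing intervals such that:
\begin{itemize}
\item it uses only the values of $h$ along $M$ independent stationary runs, whose lengths are $O_P(n)$ and are chosen independently of the chain;
\item adding a constant to $h$ shifts the interval by that constant;
\item for each finite irreducible aperiodic chain, both endpoints are $\pi(h)+O_P(n^{-1/2})$.
\end{itemize}
Range intervals and batch means intervals are root-$n$ methods. The first two examples hide a little mass from the method, in the manner of \cite{BS}. Throughout, $\{\xi_k\}$ are i.i.d.\ fair signs, independent of the other components of the chain.

\subsection{A Reversible Chain with One Hidden Mode}

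\noindent\textbf{Example~1:}
Let $V_k\in\{0,1\}$ be redrawn from Bernoulli$(\beta)$ with probability $\eta$ at each step, and otherwise stay put. The four-state chain $X_k=(\xi_k,V_k)$ is reversible with non-negative spectrum. Let
$$h=\xi+a(1-V/\beta),\qquad0<a\le\beta/2 .$$
Then $\pi(h)=0$ and $|h|\ge1/2$, and we may take $B^2=1+2a^2/(\beta\eta)$. So $\tau\le4+8a^2/(\beta\eta)$.

Fix a root-$n$ method and $\epsilon\in(0,1)$, and put $\beta=\epsilon/(4M)$. Choose $C$ so that, when the method is applied to the signs alone and $n$ is large, the following has probability at least $1-\epsilon/2$: it uses at most $Cn$ steps, and its interval lies within $C/\sqrt n$ of zero.

With probability at least $1-M\beta-Cn\eta$, we have $V=0$ on all of those steps. The data are then just the signs shifted by $a$. So, for small $a$, the coverage is at most $\epsilon$ whenever
$$C^2/a^2\ <\ n\ <\ \epsilon/(4C\eta).$$
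As $a^2/\eta\to\infty$, this range has logarithmic measure at least $\log\tau-O(1)$.
\qed

\medskip
So no root-$n$ method can improve the order $\log\tau$ in Theorem~5. Nor can it improve the leading constant in Theorem~2(b) as $r\to0$, or reduce the leading constant in Theorem~2(a) below $0.95$. Letting $a\to0$ with $a^2/\eta$ fixed moves the exceptional run lengths arbitrarily far out. Thus $\tau$ controls how many there are, but not where they are.

\subsection{A Reversible Chain with a Polynomial Rate}

\noindent\textbf{Example~2:}
Fix $0<\gamma<1/2$ and a root-$n$ method. Take independent chains $V^{(j)}$ as in Example~1, with $\beta_j=2^{-j}$ and $\eta_j=2^j(2^ja_j)^{1/\gamma}$, and let
$$h=\xi+\sum_{j\ge1}a_j\big(1-V^{(j)}/\beta_j\big).$$
We choose the $a_j>0$ small enough that $\sum_j2^ja_j\le1/2$ and $1\ge\eta_1\ge\eta_2\ge\cdots$. The product chain is reversible, $\pi(h)=0$, and $1/2\le|h|\le3/2$. The average of the $j$th term over $n$ steps has first absolute moment at most
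$$2a_j\min\{1,(\beta_j\eta_jn)^{-1/2}\}\ \le\ 2a_j(\beta_j\eta_jn)^{-\gamma}\ =\ 2^{1-j}n^{-\gamma}.$$
So $E|e_n|\le3n^{-\gamma}$, and Theorem~3 applies.

Choose the $a_j$ inductively. Let $C_j$ be the constant $C$ of Example~1, for $\epsilon=1/(j+1)$ and the finite chain formed by $\xi$ and the first $j-1$ terms. Consider
$$C_j^2/a_j^2\ <\ n\ <\ 1/(jC_j\eta_j).$$
With probability tending to one as $j\to\infty$, all of $V^{(j)},V^{(j+1)},\dots$ vanish throughout the runs. The data are then those of the finite chain, shifted by at least $a_j$. If each $a_j$ is small enough, the coverage therefore tends to zero uniformly on these ranges, and the ratio of the logarithms of their endpoints tends to $2\gamma$.

So the coverage tends to zero along a set of upper logarithmic density at least $1-2\gamma$. This matches Theorem~3 as $r\to0$.
\qed

\subsection{A Non-Reversible Chain}

Without reversibility, a period of slow progress can be made up later, and Theorems~2 and~5 both fail.

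\medskip\noindent\textbf{Example~3:}
Let $w$ be one minus a Fej\'er kernel of high order on $\mathbb R/\mathbb Z$. Then $w$ is a trigonometric polynomial with mean zero, and it is positive on a set of measure more than $0.99$. Given $J$, let $N_j=R^j$ for $1\le j\le J$, where $R$ is a large integer. Let $V_k$ move on $\mathbb Z/N_J\mathbb Z$ by adding $0$ or $1$ with equal probability, and put
$$h=\xi+a\sum_{j=1}^JN_j^{-1/2}\,w(V/N_j).$$
This chain is irreducible and aperiodic, and $\|I-P\|\le1$.

For large $R$, the characters in the different terms are distinct. A character in the $j$th term has an eigenvalue $\lambda$ with $1-|\lambda|^2=|1-\lambda|^2\ge4/N_j^2$. Its sum over $n$ steps therefore has second moment
$$n-2\,\Re\frac{\lambda(1-\lambda^n)}{(1-\lambda)^2}\ \le\ \min\{n^2,\ n+N_j^2\}.$$
Summing over $j$ gives $n\,\Var(e_n)\le1+5a^2\int w^2$ for all $n$. Also $|h|\ge1/2$ for large $R$. So $\tau$ is bounded independently of $J$.

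Now let $R\to\infty$. At time scale $N_j$, the same bound shows that the terms with indices other than $j$ are asymptotically negligible. So the finite-dimensional distributions of $N_j^{-1/2}\sum_{k<tN_j}h(X_k)$ converge to those of
$$W_t+a\int_0^tw(U+s/2)\,ds,$$
where $W$ is a Brownian motion and $U$ is an independent uniform variable. For $n=tN_j$, the limit of $S/\sqrt{N_j}$ is the same expression with $\sqrt2\,W$ in place of $W$, evaluated at an independent exponential time of mean $t$.

Choose $t_0$ small and then $a$ large, both independently of $J$. For $t\in[t_0,2t_0]$, the drift is then nearly constant and dominates the Brownian term. So in the limit $p_n>0.98$, and $I_{n,6}$ has coverage below $0.12$. The batch means interval with $b=\lceil n\rceil$, at any level and number of batches fixed in advance, can likewise be given coverage below $0.12$.

Hence, for large $R$, the integral in Theorem~2(a) exceeds $J/2$, and batch means fails in at least $J$ different dyadic intervals. Since $J$ is arbitrary, no bound in terms of $\tau$ is possible.
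\qed

\section{Summary}

For every reversible chain, we have bounded the median bias of a randomly weighted MCMC average by its local convergence rate. It follows that the range of a few runs is a finite-sample confidence interval wherever the error is shrinking at a given polynomial rate, whether or not a CLT holds. We have bounded the total extent of the remaining run lengths, for finite asymptotic variance and for slower rates, and have obtained a similar bound for ordinary batch means. Our examples show that these bounds are essentially the best that any root-$n$ method can achieve, and that they depend on reversibility. We have not found an explicit constant in Theorem~5, and we do not know whether $\Psi$ is the best function in Theorem~4.

\end{document}
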